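\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\renewcommand{\cite}{\citep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\RU}{R_{\mathtt U}}
\newcommand{\RP}{R_{\mathtt P}}
\newcommand{\rU}{r_{\mathtt U}}
\newcommand{\rP}{r_{\mathtt P}}
\newcommand{\NU}{N_{\mathtt U}}
\newcommand{\NP}{N_{\mathtt P}}
\newcommand{\ZU}{Z_{\mathtt U}}
\newcommand{\cp}{c_{\mathtt P}}

\begin{document}

\title{Recurrent Epidemic Waves under Evolutionary Protection Behavior:\\ A Generation-Time Threshold and a Final-Size Law for Severe Diseases}
\author{Claude}
\date{Autonomous unpublished manuscript}
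\maketitle

\begin{abstract}
We consider an epidemic with reinfection and a general generation-time distribution, in which protection is adopted according to the replicator dynamics. When protection can halt transmission and the loss $L$ upon infection is large, the Nash equilibrium has an infection level of order $1/L$. Under tail conditions met by the usual compartmental models, we show that one explicit number $R_*$, independent of the costs and of the learning speed, decides whether learning keeps the infection this low. If $R_*<1$, it eventually does. If $R_*>1$, every outbreak that starts above a level of order $1/L$ produces infinitely many waves. Small waves grow geometrically, and the peaks eventually exceed a constant independent of $L$, however fast individuals learn. The upper limit of the wave sizes is at least $Z_*-O(1/L)$, where $Z_*>0$ solves $1-Z_*=e^{-R_*Z_*}$. This bound is attained in a limit of slowly waning immunity, for small outbreaks that grow at least as fast as they decline. We have $R_*>1$ for all non-exponential log-concave generation times in our class, whereas the SIS model lies exactly at $R_*=1$. Finally, when individuals return to susceptibility at a constant rate, we design a dynamic cost of protection that removes the waves at every learning speed.
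\end{abstract}

\section{Introduction}

Individuals protect themselves against an infectious disease when the risk of infection outweighs the cost of protection. Game-theoretic models of this trade-off make a reassuring prediction for diseases that can be caught repeatedly. If protection is effective enough to halt transmission, then at equilibrium the infection stays at the level where individuals are indifferent between their actions, and the more severe the disease, the lower this level is. The prediction is useful only if a population that learns from its current payoffs stays near the equilibrium.

\citet{satapathi2022} examined this question by coupling the susceptible-infected-susceptible (SIS) and susceptible-infected-recovered-infected (SIRI) models with the replicator dynamics. For the SIS model they proved that the mixed equilibrium is locally stable whenever it exists, and that it attracts all nonzero solutions of a reduced model in which behavior adjusts instantly. Their simulations showed oscillations that intensify with the learning speed but eventually subside. They also proposed, as future work, to steer the epidemic by varying the cost of protection. The framework has been extended to networks by \citet{satapathi2024}, and a related SIS game with logit learning is analyzed by \citet{maitra2026}. In all these models, the \emph{generation time}, i.e., the time from an infection to a transmission that it causes, is exponentially distributed. This fails for any disease with a latent period.

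Behavioral feedback is known to produce oscillations. They arise from imitation in vaccination games \cite{bauch2005}, from social influence \cite{frieswijk2022,liu2026}, from delayed awareness \cite{weitz2020}, and in simulations of integral epidemic models with behavior \cite{buonomo2026}. Fast imitation can split an epidemic with permanent immunity into several waves \cite{poletti2009}, which \citet{schecter2021} explained by the delay with which a rare strategy recovers. The closest precedent for our results is due to \citet{khazaei2021}, who found growing oscillations in a model with a latent stage and evolutionary social distancing. Behavior-coupled models with a latent stage are now used for forecasting \cite{hong2026}. To our knowledge, there has been no general criterion for when imitation amplifies waves, and no result on the size that they ultimately reach under reinfection.

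On the design side, \citet{martins2023} constructed dynamic rewards that stabilize an endemic equilibrium. Their method requires a $\delta$-passive learning rule, a property that the replicator dynamics lacks; see \citet{jeng2026} for a discussion.

In this paper, we retain the payoffs and the learning rule of susceptible individuals from \citet{satapathi2022}, and let the disease follow a renewal equation in the sense of \citet{kermack1927}. Let $\RU>1>\RP$ be the reproduction numbers when nobody and when everybody adopts protection, and let $\rU>0>\rP$ be the corresponding exponential growth rates. The central quantity is
\begin{equation}\label{eq:Rstar}
R_*:=\frac{|\rP|\,\RU+\rU\,\RP}{\rU+|\rP|}.
\end{equation}
Our contributions, all under the tail conditions of Assumption~\ref{as:main}, are as follows.

First, we show that $R_*=1$ is a sharp threshold when the loss $L$ upon infection is large (Theorem~\ref{th:threshold}). Below it, every solution is eventually of order $1/L$. Above it, every outbreak that starts above a level of order $1/L$ develops waves whose peaks are bounded below independently of $L$, however fast the learning. The SIS model has $R_*=1$, and every other admissible log-concave generation time has $R_*>1$ (Proposition~\ref{pr:sign}). In particular, if an arbitrarily short latent stage is added to the SIS model, then for any given learning speed and all large $L$, every solution outside a single curve develops such waves (Corollary~\ref{co:seis}).

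Second, we relate the waves to the classical final-size equation with reproduction number $R_*$. Up to $O(1/L)$, its root bounds the upper limit of the wave sizes from below for every admissible law of waning immunity. It is the exact limiting size when immunity outlasts a wave but not the interval between waves, the initial outbreak is small, and $\rU\ge|\rP|$ (Theorem~\ref{th:size}). In an example with $\RU=3$ and $\RP=0.6$, each wave then infects about $27\%$ of the population, although the equilibrium infection level tends to zero.

Finally, when individuals return to susceptibility at a constant rate, we give a dynamic cost of protection that steers the epidemic to any prescribed feasible endemic level (Theorem~\ref{th:control}). It works at every learning speed, from all initial histories that satisfy an integrability condition.

\section{Coupled Renewal Epidemic and Evolutionary Behavioral Model}\label{sec:model}

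Let $j(t)$ be the per capita rate of new infections. The disease is described by two functions of the time $a\ge0$ since infection. The first is the probability density $g(a)$ of the generation time. The second is the probability $Q(a)$ of not yet being susceptible again; it is nonincreasing, with $Q(0)=1$ and $D:=\int_0^\infty Q<\infty$. The infection level $y$, the non-susceptible proportion $q$ and the susceptible proportion $s$ are
\begin{equation}\label{eq:yq}
y(t)=\int_0^\infty g(a)j(t-a)\,da,\qquad q(t)=\int_0^\infty Q(a)j(t-a)\,da,\qquad s=1-q.
\end{equation}

A susceptible individual is infected at rate $R_0y$ if unprotected, and at rate $\alpha R_0y$ if protected, where $\alpha\in(0,1)$. Protection costs $\cp>0$ and infection causes a loss $L>0$, so the two payoffs are $-LR_0y$ and $-\cp-L\alpha R_0y$. Let $z$ be the fraction of susceptible individuals who are unprotected, and put
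\[
\RU:=R_0,\qquad \RP:=\alpha R_0,\qquad R:=z\RU+(1-z)\RP .
\]
For $t\ge0$, the coupled dynamics is
\begin{subequations}\label{eq:model}
\begin{align}
j&=R\,s\,y,\label{eq:j}\\
\epsilon\dot z&=z(1-z)\big[\cp-L(1-\alpha)R_0\,y\big],\label{eq:z}
\end{align}
\end{subequations}
where $1/\epsilon>0$ is the learning speed.

With $g(a)=\gamma e^{-\gamma a}$ and $Q(a)=e^{-\gamma a}$, this is the SIS model of \citet{satapathi2022}, and $y$ is $\gamma$ times the infected proportion. In that paper, infected individuals also choose an action, but their choice evolves autonomously and converges. We absorb its limit into $R_0$. Adding a latent stage with exit rate $\gamma_E$ gives the SEIS model, where $g$ is the density of a sum of two independent exponential variables and $Q$ is its tail. Adding an immune stage as well gives the SEIRS model, which differs from it only in $Q$.

We use the notation
\[
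\hat g(r):=\int_0^\infty e^{-ra}g(a)\,da,\qquad G_r(a):=\int_a^\infty e^{-r(a'-a)}g(a')\,da',\qquad G:=G_0 .
\]

\begin{assumption}\label{as:main}
We have $\RP<1<\RU$, and there are rates $\rP<0<\rU$ with $\RP\,\hat g(\rP)=\RU\,\hat g(\rU)=1$. For some $M\ge1$ and all $a\ge0$,
\[
g(a)\le MG(a),\qquad G_{\rP}(a)\le MG(a),\qquad G(a)\le MQ(a),\qquad \int_a^\infty Q\le MD\,Q(a).
\]
\end{assumption}

The conditions on $g$ hold for gamma densities of shape at least one, and for finite convolutions and finite mixtures of exponential densities. Those on $Q$ hold if $Q\ge G$ and $Q$ has a nondecreasing hazard rate. The SIS, SEIS and SEIRS models are thus included. Assumption~\ref{as:main} is in force throughout.

We measure the size of an outbreak by the transmission that past infections have yet to deliver,
\[
N(t):=\int_0^\infty G(a)j(t-a)\,da .
\]
In the three models above, $N$ is the proportion of latent and infectious individuals. Replacing $G$ by $G_{\rU}$ or $G_{\rP}$ defines $\NU$ and $\NP$, which are versions of Fisher's total reproductive value. An \emph{initial condition} consists of $z(0)\in(0,1)$ and a bounded measurable history $j\ge0$ on $(-\infty,0)$ with $N(0)>0$ and $q(0)<1$.

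It is convenient to define
\begin{equation}\label{eq:eta}
\theta:=\frac{\cp}{L(1-\alpha)R_0},\qquad \kappa:=\frac{\epsilon}{L(1-\alpha)R_0},\qquad \eta:=\kappa+D\theta=\frac{\epsilon+D\cp}{L(1-\alpha)R_0}.
\end{equation}
In terms of $w:=\kappa\log\frac z{1-z}$, equation \eqref{eq:z} reads
\begin{equation}\label{eq:w}
\dot w=\theta-y,\qquad z=\frac1{1+e^{-w/\kappa}} .
\end{equation}
Unless stated otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $g,R_0,\alpha$ and $M$, and may change from line to line.

\begin{lemma}[Invariance and Basic Estimates]\label{le:basic}
Every initial condition has a unique solution on $[0,\infty)$. We have $\theta\le C\eta$, and the following hold for $t\ge0$.
\begin{enumerate}
\item $0<s\le1$, $\;y\le MN\le M^2q$, $\;\dot N=j-y$, and $|\dot N|\le CN$.
\item $\NU$ and $\NP$ lie between $cN$ and $CN$, and
\[
\tfrac{d}{dt}\log\NU=\rU+O(1-z+q),\qquad \rP-Cq\le\tfrac{d}{dt}\log\NP\le\rP+Cz .
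\]
\item There is a constant $\ell$ such that $\int_t^{t+\ell}y\ge N(t)/2$.
\item For $0<v\le t$ and for every bounded interval $J\subset[0,\infty)$,
\[
q(t)\le\int_{t-v}^tj+\min\Big\{q(t-v),\frac{MD}v\Big\},\qquad \int_Jq\le D\Big(M+\int_Jj\Big).
\]
\item If $N(t)\le e^{-h/\theta}N(t')$ for some $t'\in[0,t)$ and $h>0$, then $q(t)\le C\eta/h$.
\end{enumerate}
\end{lemma}

The proofs for this section are in Appendix~\ref{app:model}.

\subsection{Equilibrium and the Threshold Parameter}

If $D\theta<1-1/R_0$, the dynamics has a unique stationary solution with $0<z<1$, namely
\[
j=y=\theta,\qquad s=1-D\theta,\qquad R=1/s .
\]
Both actions have the same payoff there, so it is a Nash equilibrium. It is the equilibrium $\mathbf{E3}$ of \citet{satapathi2022}, and it does not depend on $g$.

The function $1/\hat g(r)$ gives the reproduction number that produces the growth rate $r$ \cite{wallinga2007}. The number $R_*$ in \eqref{eq:Rstar} is the value at $r=0$ of its chord between $\rP$ and $\rU$. Denoting the slope of this chord by $\mu>0$, we have
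\begin{equation}\label{eq:chord}
\RU=R_*+\mu\rU,\qquad \RP=R_*+\mu\rP .
\end{equation}
We also set
\[
\nu:=\frac{|\rP|}{\rU},\qquad \rho:=\nu\,\frac{\RU-1}{1-\RP},\qquad \Lambda(Z):=-\log(1-Z).
\]
Then $\rho>1$ if and only if $R_*>1$. In that case, $Z_*\in(0,1)$ denotes the unique positive root of
\begin{equation}\label{eq:Zstar}
1-Z_*=e^{-R_*Z_*}.
\end{equation}

\begin{proposition}[Sign of $R_*-1$]\label{pr:sign}
If $g$ is exponential, then $R_*=1$. If $g$ is not exponential, then $R_*>1$ when $g$ is log-concave, and $R_*<1$ when $g$ is log-convex.
\end{proposition}

For the SEIS and SEIRS models, $1/\hat g(r)=(1+r/\gamma_E)(1+r/\gamma)$, which gives $R_*=1+\rU|\rP|/(\gamma_E\gamma)>1$.

\section{Recurrent Waves}\label{sec:waves}

We now study the regime of small $\eta$. By \eqref{eq:eta}, it contains every fixed learning speed, together with all faster ones, once $L$ is large enough.

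We say that a \emph{wave begins} at time $t>0$ if $z(t)=1/2$ and $N(t)\le\theta/(2M)$. At such a time $y\le\theta/2$, so the unprotected become the majority while infection is low. These times form a closed discrete set, and we denote them by $t_1<t_2<\cdots$. The \emph{size} of the $n$-th wave is its number of infections per capita,
\[
Z_n:=\int_{t_n}^{t_{n+1}}j(t)\,dt .
\]
The proofs for this section are in Appendix~\ref{app:waves}.

\subsection{A Sharp Threshold}

\begin{theorem}[Threshold for Large Waves]\label{th:threshold}
Fix $g,Q,R_0$ and $\alpha$. There are positive constants $\eta_0,K,\delta,C$, depending only on these data, such that the following hold for all $\cp,L,\epsilon$ with $\eta\le\eta_0$.
\begin{enumerate}
\item If $R_*<1$, every solution of \eqref{eq:model} satisfies $\limsup_{t\to\infty}y(t)\le C\eta$.
\item If $R_*>1$, every solution with $N(0)\ge K\eta$ has infinitely many waves, and
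\begin{enumerate}
\item for every $n\ge1$,
\[
\Big|\frac{Z_{n+1}}{Z_n}-\rho\Big|\le C\Big(Z_n+\frac{\eta}{N(0)}\Big);
\]
\item for all large $n$, $\;\max_{[t_n,t_{n+1}]}y\ge\delta$ and $y(t_n)\le e^{-\delta/\theta}$;
\item $\limsup_{n\to\infty}Z_n\ge Z_*-C\eta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Any fixed initial condition satisfies $N(0)\ge K\eta$ once $\eta$ is small. By \eqref{eq:w}, the average of $y$ over each wave is exactly $\theta$. The Nash equilibrium therefore predicts the mean correctly, but when $R_*>1$ it underestimates the peaks by a factor of order $1/\theta$.

Informally, the mechanism is as follows. The infection grows at rate $\rU$ while $w>0$ and declines at rate $|\rP|$ while $w<0$. In a repeating cycle the two phases must last in the ratio $|\rP|:\rU$, so the time average of $R$ is $R_*$. Since $R$ is a function of $w$ and $\dot w=\theta-y$, the average of $R$ weighted by $y$ is the same. Each infection would thus cause $R_*$ new ones in a fully susceptible population. If $R_*>1$, the cycle can close only by depleting the susceptible population, and this requires a large wave.

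\begin{remark}
The reduced model obtained by timescale separation sets $z=1$ for $y<\theta$ and $z=0$ for $y>\theta$. It satisfies $j\le\max\{\RU\theta,\RP y\}$, and hence $\limsup y\le\RU\theta$ for every $g$. In contrast, Theorem~\ref{th:threshold} holds uniformly as $\epsilon\to0$. When $R_*>1$, the reduced model therefore misses the long-run peaks by a factor that is unbounded as $\theta\to0$.
\end{remark}

For the SEIS model, we can also treat the initial conditions that Theorem~\ref{th:threshold} leaves out.

\begin{corollary}[SIS Epidemic with a Latent Stage]\label{co:seis}
Consider the SEIS model with any fixed $\gamma_E,\gamma,\cp,\epsilon>0$ and $\alpha R_0<1<R_0$. For all sufficiently large $L$, the Nash equilibrium is a saddle whose stable manifold is a curve in the state space of $(N,y,z)$. Every solution that does not lie on this curve has infinitely many waves and satisfies statements 2(b) and 2(c) of Theorem~\ref{th:threshold}.
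\end{corollary}

\subsection{Final Size under Slowly Waning Immunity}

The bound in statement 2(c) is attained when immunity lasts much longer than the generation time, but much less than the interval between waves, which is of order $1/\theta$.

\begin{theorem}[Final-Size Law]\label{th:size}
Fix $g,R_0,\alpha$ and $M$, with $R_*>1$ and $\rU\ge|\rP|$. There is $c_*\in(0,1)$ with the following property. Fix an initial condition with $\int_{-\infty}^0j\le c_*$, and let $(Q,\cp,L,\epsilon)$ vary along a sequence such that $\eta\to0$ and $Q(a)\to1$ for every $a$. Then, far enough along the sequence, the solution has infinitely many waves. Their sizes satisfy, uniformly in $n$,
\begin{equation}\label{eq:recursion}
\Lambda(Z_{n+1})-\RP Z_{n+1}=\nu\big[\RU Z_n-\Lambda(Z_n)\big]+o(1),
\end{equation}
and
\[
\limsup_{n\to\infty}|Z_n-Z_*|=o(1).
\]
\end{theorem}

For instance, the SEIRS model has this limit when the mean duration of immunity tends to infinity, $L/D\to\infty$, and $\cp$ and $\epsilon$ stay bounded. The limiting size $Z_*$ depends on neither the costs nor the learning speed.

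\section{A Dynamic Cost of Protection that Removes the Waves}\label{sec:control}

Individuals respond to the infection level $y$, which lags behind the incidence $j$. An authority that observes both can cancel this lag. Given a target level $\theta_d$, let it replace $\cp$ in \eqref{eq:z} by
\begin{equation}\label{eq:control}
\cp(t):=L(1-\alpha)R_0\big[\theta_d+y(t)-j(t)\big].
\end{equation}
Protection is then cheaper while the outbreak grows and more expensive while it recedes. The cost is allowed to be negative, i.e., a net subsidy. The rule does not use the learning speed.

\begin{theorem}[Convergence under the Dynamic Cost]\label{th:control}
Let $Q(a)=e^{-a/D}$ and $0<D\theta_d<1-1/R_0$. Let $L,\epsilon>0$ be arbitrary, and suppose that the initial history satisfies $\int_0^\infty G(a)|\log j(-a)|\,da<\infty$. Under \eqref{eq:control}, as $t\to\infty$,
\[
j\to\theta_d,\qquad y\to\theta_d,\qquad s\to1-D\theta_d,\qquad R\to\frac1{1-D\theta_d}.
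\]
\end{theorem}

The proof is in Appendix~\ref{app:control}.

\begin{remark}
For $\theta_d=\theta$, Lemma~\ref{le:basic} gives $\cp(t)-\cp=-L(1-\alpha)R_0\dot N$. Hence the time integral of the adjustment is bounded, and the Nash equilibrium is reached without changing the average cost of protection. A gamma density with shape greater than one and rate greater than $1/D$ is covered by both Theorem~\ref{th:control} and part 2 of Theorem~\ref{th:threshold}.
\end{remark}

\section{Numerical Results}

Table~\ref{tab:values} evaluates the formulas above for $R_0=3$ and $\alpha=0.2$; it does not report simulations. The entries do not depend on the mean generation time. All rows have $\nu\le1$, so Theorem~\ref{th:size} applies to those with $R_*>1$.

\begin{table}[ht]
\centering
\caption{Amplification factor and limiting wave size for $\RU=3$ and $\RP=0.6$.}\label{tab:values}
\medskip
\begin{tabular}{|l|c|c|c|c|}
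\hline
Generation time & $\nu$ & $\rho$ & $R_*$ & $Z_*$\\ \hline\hline
Exponential & $0.200$ & $1$ & $1$ & $-$\\ \hline
Latent stage with $\gamma_E=10\gamma$ & $0.237$ & $1.185$ & $1.060$ & $0.11$\\ \hline
Latent stage with $\gamma_E=\gamma$ & $0.308$ & $1.540$ & $1.165$ & $0.27$\\ \hline
Gamma with shape $3$ & $0.354$ & $1.770$ & $1.228$ & $0.35$\\ \hline
Gamma with shape $5$ & $0.395$ & $1.976$ & $1.280$ & $0.40$\\ \hline
\end{tabular}
\end{table}

For given $D$ and $\theta$, all five diseases have the same Nash equilibrium. In the limit of Theorem~\ref{th:size}, however, a latent period one tenth as long as the infectious period already leads to waves that infect $11\%$ of the population.

\section{Conclusion}

For a severe disease that protection can halt, the shape of the generation-time distribution determines whether imitation keeps the infection near its equilibrium level. The SIS model lies exactly on the boundary between the two outcomes. On the side that contains the other log-concave distributions, waves grow geometrically, and their eventual size is governed by a final-size equation in which neither the costs nor the learning speed appear. With a constant rate of return to susceptibility, a cost that makes individuals respond to incidence restores convergence.

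The results on waves are asymptotic in $\eta$, with constants that we have not made explicit, and they do not assert convergence to a periodic orbit. They rely on a deterministic model in which the infection and the minority strategy can become exponentially rare. Stochastic extinction, imported cases and spontaneous changes of strategy would act in precisely these phases, and their effect remains to be determined. Non-exponential distributions with $R_*=1$ and permanent changes of susceptibility, as in the SIRI model, are also left open.

\appendix

\section{Proofs omitted from Section~\ref{sec:model}}\label{app:model}

\subsection{Proof of Lemma~\ref{le:basic}}

\begin{proof}
Local existence and uniqueness follow from the contraction principle, and $j\ge0$ as long as $s>0$. Since $Q\le1$ is nonincreasing, $q(t)\le q(t')+\int_{t'}^tj$ for $t'<t$. Thus $\dot s\ge-Rys$ almost everywhere, and $s$ stays positive. Assumption~\ref{as:main} gives $y\le MN\le M^2q\le M^2$, so the solution is global. It also gives $D\ge M^{-1}\int G$, whence $\theta\le C\eta$.

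For $r\in\{\rP,0,\rU\}$, we have $G_r'=rG_r-g$ and $G_r(0)=\hat g(r)$. The convolution $N_r:=G_r*j$ therefore satisfies
\[
\dot N_r=rN_r+\hat g(r)j-y=rN_r+\big(Rs\,\hat g(r)-1\big)y .
\]
The case $r=0$ completes statement 1. Next, $e^{|\rP|\ell}G(a+\ell)\le G_{\rP}(a)\le MG(a)$, so we can fix $\ell$ with $G(a+\ell)\le G(a)/2$ for all $a$. Then
\[
\tfrac12e^{-\rU\ell}G\le G_{\rU}\le G\le G_{\rP}\le MG ,
\]
and statement 2 follows. Statement 3 holds because $\int_t^{t+\ell}y\ge\int_0^\infty[G(a)-G(a+\ell)]j(t-a)\,da$.

Infections before time $t'$ contribute $\tilde q(v):=\int_0^\infty Q(a+v)j(t'-a)\,da$ to $q(t'+v)$. This function is nonincreasing, and $\int_0^\infty\tilde q\le MDq(t')\le MD$. Hence $\tilde q(v)\le\min\{q(t'),MD/v\}$. Adding the contribution of later infections gives both parts of statement 4.

For statement 5, let $C_0$ be a Lipschitz constant of $\log N$. Then $t-t'\ge h/(C_0\theta)$, and we may use statement 4 with $v=h/(2C_0\theta)$. Since $j\le CN$, this gives $q(t)\le Ce^{-h/(2\theta)}+CD\theta/h\le C\eta/h$.
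\end{proof}

\subsection{Proof of Proposition~\ref{pr:sign}}

\begin{proof}
If $g$ is exponential, $1/\hat g$ is affine and $R_*=1$. Otherwise, fix $r\in(\rP,\rU)$, and let $m_1,m_2$ be the first two moments of the density $f(a)=e^{-ra}g(a)/\hat g(r)$. Differentiation gives
\[
(1/\hat g)''=(2m_1^2-m_2)/\hat g .
\]
The sign is determined by a classical crossing argument \cite{barlow1975}. Let $f_0\neq f$ be the exponential density with mean $m_1$. If $g$ is log-concave, then $\{f>f_0\}$ is an interval, with endpoints $a_1<a_2$. We have $a_2<\infty$, since otherwise $\int(a-a_1)(f-f_0)\,da$ would be positive rather than zero. Therefore
\[
m_2-2m_1^2=\int_0^\infty(a-a_1)(a-a_2)(f-f_0)\,da<0 .
\]
Thus $1/\hat g$ is strictly convex on $[\rP,\rU]$, and $R_*>1/\hat g(0)=1$. If $g$ is log-convex, the same argument applied to $\{f<f_0\}$ gives strict concavity.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:waves}}\label{app:waves}

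We write $[f]_J$ for the increment of $f$ over an interval $J\subset[0,\infty)$, and regard $R$ as a function of $w$. By \eqref{eq:w}, every $C^1$ function $\Psi$ satisfies
\begin{equation}\label{eq:identity}
\int_J\Psi'(w)\,y\,dt=\theta\int_J\Psi'(w)\,dt-[\Psi(w)]_J .
\end{equation}

\subsection{An Energy Function}

Define
\[
H:=N-\mu\theta\log\frac N\theta+\Phi(w),\qquad \Phi(w):=(\RP-1)w+(\RU-\RP)\,\kappa\log(1+e^{w/\kappa}).
\]
Then $\Phi'=R-1$ and $c|w|\le\Phi(w)\le C(|w|+\kappa)$. In particular,
\begin{equation}\label{eq:Hlower}
H\ge N/2+c|w|-C\theta .
\end{equation}
Given a level $h>0$, we call a time \emph{high} if $N\ge h/2$, and \emph{low} if $N\le\theta e^{-h/(4\mu\theta)}$. Put $\psi(w):=e^{-|w|/\eta}$. Since $\kappa\le\eta$, we have $1-z\le\psi$ for $w\ge0$ and $z\le\psi$ for $w\le0$. The first lemma shows that, at large energy, the population spends little time switching between the two actions.

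\begin{lemma}\label{le:switch}
There are constants $c_1,K_0>0$ such that the following hold if $H\ge h\ge K_0\eta$ on $J$. Every time in $J$ with $|w|\le c_1h$ is high or low. A zero of $w$ in $J$ at a positive time begins a wave if and only if it is low. Moreover,
\begin{equation}\label{eq:switch}
\int_J\psi(w)(\theta+y)\,dt\le C\eta\Big(1+\frac{\theta|J|}h\Big).
\end{equation}
\end{lemma}

\begin{proof}
We take $c_1<1/12$ small, and then $K_0$ large. If $|w|\le c_1h$, then $\Phi\le h/2$, so $N-\mu\theta\log(N/\theta)\ge h/2$. If $N\ge\theta$, the time is high. If $N<\theta$, it is low, because $\theta\le h/4$. Since $h/\theta$ is large, $N\le\theta/(2M)$ holds at low times and fails at high times.

Split $J$ into at most $1+\theta|J|/(c_1h)$ intervals $I$ of length at most $c_1h/\theta$. Times with $|w|>c_1h$ contribute at most $c_1he^{-c_1h/\eta}\le\eta$ to $\theta\int_I\psi$. Let $t'$ be the first time in $I$ with $|w|\le c_1h$, if there is one.

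Suppose $t'$ is low. As $\log N$ is Lipschitz and $c_1$ is small, $N\le\theta e^{-h/(8\mu\theta)}\le\theta/(2M)$ on the rest of $I$. There $\dot w\ge\theta/2$, so the rest of $I$ contributes at most $2\int_{\mathbb R}\psi=4\eta$.

Suppose $t'$ is high. By Lemma~\ref{le:basic}(3), every $t\in I$ with $t\ge t'+\ell$ satisfies
\[
w(t)\le c_1h+\theta(t-t')-h/4<-c_1h .
\]
So the times with $|w|\le c_1h$ contribute at most $\theta\ell$.

In both cases $\theta\int_I\psi\le C\eta$, and we sum over $I$. Finally, $\int_J\psi y\le\theta\int_J\psi+2\eta$ by \eqref{eq:identity}.
\end{proof}

\begin{lemma}[Energy Balance]\label{le:energy}
Let $H\ge h\ge K_0\eta$ on $J$, and put $E_J:=\eta\,(1+\theta|J|/h+\int_Jy)$. Then
\begin{align}
\mu\theta\,[\log N]_J&=\theta\int_J(R-R_*)\,dt+O(E_J),\label{eq:growth}\\
[H]_J&=(R_*-1)\,\theta|J|-\int_JRqy\,dt+O(E_J).\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
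Let $\chi(w):=1/(1+e^{-w/\eta})$ and $\Xi:=\chi\log\NU+(1-\chi)\log\NP$. The quantities $\chi(1-z)$, $(1-\chi)z$, $|\chi-z|$ and $\eta\chi'$ are all at most $\psi$. By Lemma~\ref{le:basic}(2), both $\Xi-\log N$ and $\log(\NU/\NP)$ are $O(1)$, and
\[
\dot\Xi=z\rU+(1-z)\rP+O\Big(\psi+q+\frac{\psi\,(\theta+y)}\eta\Big).
\]
By \eqref{eq:chord}, $\mu(z\rU+(1-z)\rP)=R-R_*$. Multiply by $\mu\theta$ and integrate. The errors are $O(E_J)$ by \eqref{eq:switch}, Lemma~\ref{le:basic}(4) and $\theta\le C\eta$. This proves \eqref{eq:growth}. Next,
\[
\tfrac d{dt}\big(N+\Phi(w)\big)=(Rs-1)y+(R-1)(\theta-y)=\theta(R-1)-Rqy .
\]
Integrating and subtracting \eqref{eq:growth} gives \eqref{eq:energy}.
\end{proof}

\begin{lemma}[Structure of a Wave]\label{le:wave}
Suppose that $H\ge h$ on $[t_0,\infty)$, where $0<h\le1$ and $\omega:=\eta/h$ is below a sufficiently small constant. Then there are infinitely many waves. For $t_n\ge t_0$, the first zero $p_n$ of $w$ after $t_n$ is high, and $p_n+\ell<t_{n+1}$. The numbers $x_n:=\theta(p_n-t_n)$ and $\hat x_n:=\theta(t_{n+1}-p_n)$ are at least $ch$, and
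\begin{align}
Z_n&=(x_n+\hat x_n)(1+O(\omega)),\label{eq:w1}\\
\int_{t_n}^{t_{n+1}}\frac js\,dt&=(\RU x_n+\RP\hat x_n)(1+O(\omega)),\label{eq:w2}\\
x_{n+1}&=\nu\hat x_n(1+O(\omega)).\label{eq:w3}
\end{align}
If $N\ge\theta$ at some time in $[0,t_n)$, then also
\begin{equation}\label{eq:w4}
s(t)\ge1-C\omega-\int_{t_n}^tj\qquad\text{for }t\ge t_n .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $w$ changes sign at arbitrarily late times. Suppose $w\ge0$ on $[t',\infty)$, with $t'\ge t_0$. Then $R=\RU+O(\psi)$ and $\int_{t'}^ty\le\theta(t-t')+w(t')$. By \eqref{eq:switch} and \eqref{eq:growth}, $\log N$ grows at an average rate of at least $\rU-C\omega>0$, which contradicts $N\le M$. Suppose instead that $w\le0$ on $[t',\infty)$. Then $z\le\psi$ has long-run average $O(\omega)$, so $\NP\to0$ by Lemma~\ref{le:basic}(2). Hence $\dot w\to\theta$, again a contradiction.

By Lemma~\ref{le:switch}, each zero of $w$ after $t_0$ is high or low. At a low zero, $\dot w\ge\theta/2$. At the next zero $\dot w\le0$, so that zero is high. Now let $p$ be a high zero. No time in $[p,p+\ell]$ is low, since $N\ge ch$ there. For $t\ge p+\ell$, we have $w(t)\le\theta(t-p)-h/4$. The first zero $t'$ after $p+\ell$ therefore satisfies $t'-p\ge h/(4\theta)\ge2\ell$, and $w<0$ on $[p+\ell,t')$. If $t'$ were high, then $N(t'-\ell)\ge ch$, and Lemma~\ref{le:basic}(3) would give $w(t')\le w(t'-\ell)+\theta\ell-ch/2<0$. So $t'$ is low.

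Thus there are infinitely many waves, with $w>0$ on $(t_n,p_n)$ and $w<0$ on $[p_n+\ell,t_{n+1})$. By \eqref{eq:w}, the integrals of $y$ over $[t_n,p_n]$ and $[p_n,t_{n+1}]$ equal $x_n$ and $\hat x_n$. Lemma~\ref{le:basic}(1) and (3) then give
\begin{equation}\label{eq:peak}
h/2\le N(p_n)\le\min\{\theta+\RU x_n,\;2\hat x_n\},
\end{equation}
so $x_n,\hat x_n\ge ch$. On the two intervals, $E_J$ is therefore $O(\omega x_n)$ and $O(\omega\hat x_n)$, respectively. By \eqref{eq:switch}, the corresponding values of $\theta\int R\,dt$ are $\RU x_n(1+O(\omega))$ and $\RP\hat x_n(1+O(\omega))$.

Integrating $\dot N=j-y$ over the wave gives \eqref{eq:w1}. Since $j/s=Ry$, identity \eqref{eq:identity} gives \eqref{eq:w2}. By \eqref{eq:chord} and \eqref{eq:growth},
\[
\theta\log\frac{N(p_n)}{N(t_{n+1})}=|\rP|\hat x_n(1+O(\omega)),\qquad
\theta\log\frac{N(p_{n+1})}{N(t_{n+1})}=\rU x_{n+1}(1+O(\omega)).
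\]
By \eqref{eq:peak}, the two left-hand sides differ by at most $C\theta(\hat x_n+x_{n+1})/h$. This proves \eqref{eq:w3}. Under the last hypothesis, $q(t_n)\le C\omega$ by Lemma~\ref{le:basic}(5), and \eqref{eq:w4} follows from Lemma~\ref{le:basic}(4).
\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}

\begin{proof}
Here constants may also depend on $D$. Let $K_1\ge K_0$ be large, let $h\ge K_1\eta$, and let $J$ be an interval on which $h\le H\le4h$. By \eqref{eq:Hlower}, $|w|\le Ch$ on $J$. Consequently,
\begin{equation}\label{eq:band}
\int_Jy\le\theta|J|+Ch,\qquad E_J\le C(\eta+1/K_1)(\theta|J|+h).
\end{equation}

\noindent{\bf Case 1: $R_*<1$.} For $K_1$ large and $\eta_0$ small, \eqref{eq:energy} and \eqref{eq:band} give
\[
[H]_J\le-\tfrac12(1-R_*)\theta|J|+h/2 .
\]
Starting from the value $2h$, the function $H$ can neither reach $4h$ before $h$ nor stay in $[h,4h]$ forever. So it reaches $h$. After finitely many such halvings $H\le2K_1\eta$, and from then on $H\le4K_1\eta$. The claim follows from \eqref{eq:Hlower} and $y\le MN$.

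\smallskip
\noindent{\bf Case 2: $R_*>1$.} Fix a small $\bar q>0$, and put $v:=2MD/\bar q$. By Lemma~\ref{le:basic}(1) and (4), $q(t)\le Ce^{Cv}N(t)+\bar q/2$ for $t\ge v$. In view of \eqref{eq:Hlower}, we can choose $\delta_0\le1$ and $\eta_0\le\delta_0/K_1$ such that $q\le\bar q$ whenever $t\ge v$ and $H\le4\delta_0$. For $\bar q$, $1/K_1$ and $\eta_0$ small enough, \eqref{eq:energy} and \eqref{eq:band} now give
\[
[H]_J\ge\tfrac12(R_*-1)\theta|J|-h/2\qquad\text{if }J\subset[v,\infty)\text{ and }K_1\eta\le h\le\delta_0 .
\]
For such $h$, and after time $v$, the function $H$ cannot pass from $2h$ to $h$ within $[h,4h]$, and from $2h$ it must reach $4h$. Repeated doubling yields
\begin{equation}\label{eq:trap}
H(t')\ge2h\text{ for some }t'\ge v\quad\Longrightarrow\quad H\ge h\text{ on }[t',\infty)\ \text{ and }\ H\ge\delta_0\text{ eventually}.
\end{equation}

If $N(0)\ge K\eta$ with $K$ large, then $N\ge cN(0)>\theta$ on $[0,v]$, so no wave begins there. By \eqref{eq:Hlower} and $N(0)\le M$, implication \eqref{eq:trap} applies at $t'=v$ with some $h\ge cN(0)$. Hence all conclusions of Lemma~\ref{le:wave} hold for every $n$ with $\omega=O(\eta/N(0))$. They also hold for all large $n$ with $h=\delta_0$ and $\omega=O(\eta)$.

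\smallskip
\noindent\emph{Statement (a).} Since $s\le1$, we have $Z_n\le\int j/s$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
(1-\RP)\hat x_n\le(\RU-1)x_n+C\omega(x_n+\hat x_n).
\]
Thus $\hat x_n\le Cx_n$ for all $n$, and \eqref{eq:w3} gives $Z_{n+1}\le CZ_n$. This proves (a) unless $Z_n$ is below a small constant. In that case $Z_{n+1}$ is small too. For $k=n,n+1$, \eqref{eq:w4} shows that $s=1-O(Z_n+\omega)$ during the $k$-th wave. Comparing \eqref{eq:w1} with \eqref{eq:w2}, we obtain
\[
\frac{\hat x_k}{x_k}=\frac{\RU-1}{1-\RP}+O(Z_n+\omega).
\]
Together with \eqref{eq:w1} and \eqref{eq:w3}, this gives $Z_{n+1}/Z_n=\rho+O(Z_n+\omega)$.

\smallskip
\noindent\emph{Statement (b).} For large $n$, the time $p_n$ is high and $t_n$ is low at level $\delta_0$. By Lemma~\ref{le:basic}(3), $y\ge\delta_0/(4\ell)$ somewhere in $[p_n,p_n+\ell]$. Also, $y(t_n)\le M\theta e^{-\delta_0/(4\mu\theta)}$.

\smallskip
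\noindent\emph{Statement (c).} Let $n$ be large and $Z_n\le Z_*$. By \eqref{eq:w4}, the integral of $j/s$ over the wave is at most $\Lambda(Z_n)+C\eta$. By \eqref{eq:chord},
\[
\RU x_n+\RP\hat x_n=R_*(x_n+\hat x_n)+\mu\rU(x_n-\nu\hat x_n).
\]
Using \eqref{eq:w1}--\eqref{eq:w3}, we conclude that, for a constant $C_1$,
\[
\mu\rU(x_{n+1}-x_n)\ge R_*Z_n-\Lambda(Z_n)-C_1\eta .
\]
The function $R_*Z-\Lambda(Z)$ is strictly concave and vanishes at $0$ and $Z_*$. For $C_2$ large and $\eta_0$ small, it is therefore at least $2C_1\eta$ on $[c\delta_0,Z_*-C_2\eta]$. Recall that $Z_n\ge c\delta_0$ for large $n$. If $Z_n\le Z_*-C_2\eta$ held for all large $n$, we would get $x_n\to\infty$, contrary to \eqref{eq:w1}.
\end{proof}

\subsection{Proof of Corollary~\ref{co:seis}}

\begin{proof}
If $H\ge2K_1\eta$ at some time $t\ge v$, then $H\ge\delta_0$ eventually by \eqref{eq:trap}. Lemma~\ref{le:wave} and the proofs of (b) and (c) then apply. It remains to treat solutions with $H<2K_1\eta$ for all $t\ge v$.

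In the SEIS model $q=N$. Put $b_1:=1/\gamma_E+1/\gamma$ and $b_2:=1/(\gamma_E\gamma)$. The variables $(\bar N,\bar y,\bar w):=(N,y,w)/\theta$ satisfy
\begin{equation}\label{eq:seis}
\dot{\bar N}=\big(R(1-\theta\bar N)-1\big)\bar y,\qquad b_2\dot{\bar y}=\bar N-b_1\bar y,\qquad \dot{\bar w}=1-\bar y .
\end{equation}
The ratios $\kappa/\theta$ and $\eta/\theta$ do not depend on $L$. Hence $R$ is a fixed increasing function of $\bar w$, and the bound on $H$ bounds $|\log\bar N|$ and $|\bar w|$ independently of $L$. The second equation then eventually bounds $|\log\bar y|$. So the limit set of the solution consists of entire orbits in a compact set $\mathcal K\subset(0,\infty)^2\times\mathbb R$ that does not depend on $L$.

Consider \eqref{eq:seis} with $\theta=0$. Its unique equilibrium has the characteristic polynomial $b_2\lambda^3+b_1\lambda^2+R'$, where $R'>0$. This polynomial has one negative root and two roots with positive real part. With $u:=\dot{\bar y}/\bar y$, we have $R-1=b_1u+b_2(\dot u+u^2)$, so that
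\[
V:=\bar N+\int_0^{\bar w}(R-1)-b_1\log\bar y-b_2u\qquad\text{satisfies}\qquad \dot V=b_2u^2 .
\]
The only entire orbit in $\mathcal K$ with $u\equiv0$ is the equilibrium. By LaSalle's principle, every entire orbit in $\mathcal K$ tends to the equilibrium in both time directions. Then $V$ is constant along it, so it is the equilibrium.

By compactness, as $\theta\to0$, all entire orbits of \eqref{eq:seis} in $\mathcal K$ approach this point uniformly. A hyperbolic equilibrium persists under small perturbations, keeps the dimension of its stable manifold, and remains the only entire orbit in a fixed neighborhood. Thus, for large $L$, the solution converges to the Nash equilibrium and lies on its one-dimensional stable manifold.
\end{proof}

\subsection{Proof of Theorem~\ref{th:size}}

\begin{proof}
Let $\ZU\in(0,1)$ solve $\Lambda(\ZU)=\RU\ZU$. For $x\in[0,\ZU]$, define $Z(x)$ and $F(x)$ by
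\begin{equation}\label{eq:F}
\Lambda(Z(x))-\RP Z(x)=(\RU-\RP)x,\qquad F(x):=\nu\,(Z(x)-x).
\end{equation}
The function $Z$ is increasing and strictly concave, and it fixes $0$ and $\ZU$. So $F$ is strictly concave and vanishes at both endpoints, and $F'(0)=\rho>1$. Hence $F$ has a unique positive fixed point $x_*$. Moreover,
\begin{equation}\label{eq:F2}
(\RU-\RP)F(x)=\nu\big[\RU Z(x)-\Lambda(Z(x))\big],
\end{equation}
which together with \eqref{eq:F} shows that $Z(x_*)=Z_*$. We will prove that the depths $\xi_n:=-(\theta/\rU)\log N(t_n)$ of the troughs follow the map $F$. All $o(1)$ terms refer to the given sequence, along which $\theta\to0$.

\smallskip
\noindent{\bf Step 1: Decline.} Suppose that, at some time $\sigma$, both $-w(\sigma)$ and $N(\sigma)$ lie in a fixed compact subset of $(0,\infty)$. We claim that the next zero $t'$ of $w$ exists and begins a wave, and that
\begin{equation}\label{eq:decline}
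\int_\sigma^{t'}y\le CN(\sigma)+o(1),\qquad -\theta\log N(t')=|\rP|\Big(|w(\sigma)|+\int_\sigma^{t'}y\Big)+o(1).
\end{equation}
As long as $w\le-\sqrt\eta$, we have $z=o(1)$, so $\NP$ decays at rate at least $|\rP|/2$. The integral of $y$ over this phase is at most $CN(\sigma)$, and so $w$ reaches $-\sqrt\eta$. Since $\dot w\le\theta$, this takes a time of order $1/\theta$, at the end of which $N\le e^{-c'/\theta}$ for a fixed $c'>0$. As $\log N$ is Lipschitz, $N\le e^{-c'/(2\theta)}$ for a further time $2\sqrt\eta/\theta$. During this time $\dot w\ge\theta/2$, so $w$ reaches zero and a wave begins.

Now $\theta(t'-\sigma)=|w(\sigma)|+\int_\sigma^{t'}y$. The above description and Lemma~\ref{le:basic}(4) give $\theta\int_\sigma^{t'}(z+q)=o(1)$. Integrating the estimate for $\log\NP$ in Lemma~\ref{le:basic}(2) proves \eqref{eq:decline}.

\smallskip
\noindent{\bf Step 2: Regrowth.} Suppose that a wave begins at $t_n$, where $n$ may vary along the sequence, and that $\xi_n\to x\in(0,\ZU)$. By Lemma~\ref{le:basic}(5) with $t'=0$, we have $q(t_n)=o(1)$. Let $\tau(t):=\int_{t_n}^ty$, so that $w(t)=\theta(t-t_n)-\tau(t)$. Fix a small $\tau_0>0$, depending on $x$, and let $\sigma\le\infty$ be the first time at which $\tau=\tau_0$.

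For a time $cx/\theta$ after $t_n$, the quantity $N$ remains exponentially small in $1/\theta$. Hence $w$ exceeds $\sqrt\eta$ at $t'':=t_n+2\sqrt\eta/\theta$ and continues to increase during this period. Afterwards, and up to $\sigma$, we have $w\ge cx-\tau_0>\sqrt\eta$. On $[t'',\sigma)$ we therefore have $1-z=o(1)$ and $q\le\RU\tau_0+o(1)$, so that $\frac d{dt}\log\NU\ge\rU/2$. Since $N$ is bounded, $\sigma$ is finite, $\theta(\sigma-t_n)$ is bounded, and
\begin{equation}\label{eq:tail}
\int_{t_n}^{\sigma-T'}y\le CN(\sigma)e^{-\rU T'/2}+o(1)\qquad\text{for each fixed }T'\ge0 .
\end{equation}
Taking $T'=0$ shows that $N(\sigma)$ is bounded below, so $\theta\log N(\sigma)=o(1)$. As in Step 1, $\theta\int_{t_n}^\sigma(1-z+q)=o(1)$. Integrating the estimate for $\log\NU$ gives $\theta(\sigma-t_n)=x+o(1)$.

\smallskip
\noindent{\bf Step 3: Outbreak.} Fix $T>0$. On $[\sigma,\sigma+T]$, we have $w=x-\tau+o(1)$. Since $\kappa\to0$ and $d\tau=y\,dt$, it follows that, uniformly on this interval,
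\[
\int_{t_n}^tRy=A(\tau)+o(1),\qquad A(\tau):=\RU\min\{\tau,x\}+\RP\max\{\tau-x,0\}.
\]
The mass that has returned to susceptibility since $t_n$ is $m(t):=q(t_n)+\int_{t_n}^tj-q(t)$. It is nondecreasing, and for every fixed $T'$,
\[
m(\sigma+T)\le q(t_n)+\int_{t_n}^{\sigma-T'}j+C(T+T')\big(1-Q(T+T')\big).
\]
We pass to the limit along the sequence and then let $T'\to\infty$. By \eqref{eq:tail}, $m(\sigma+T)=o(1)$. From $\dot s=-Rys+\dot m$, variation of constants gives $s=e^{-A(\tau)}+o(1)$. Integrating $\dot N=j-y$, we find that, uniformly on $[\sigma,\sigma+T]$,
\[
N=f(\tau)+o(1),\qquad f(\tau):=1-e^{-A(\tau)}-\tau .
\]
The function $f$ is concave, with slope at least $-1$. It vanishes at $0$ and at $Z(x)$, and it is positive in between.

Fix a small $\zeta>0$. On $[\tau_0,Z(x)-\zeta]$, the function $f$ has a positive minimum. By Lemma~\ref{le:basic}(3), if $T$ is chosen large in terms of this minimum, then $\tau$ reaches $Z(x)-\zeta$ at some time $\sigma'\le\sigma+T$. No wave begins in $(t_n,\sigma']$, because $w>0$ on $(t_n,\sigma]$ and $N$ is bounded below on $[\sigma,\sigma']$. Moreover,
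\[
N(\sigma')\le\zeta+o(1),\qquad w(\sigma')=x-Z(x)+\zeta+o(1).
\]
We apply Step 1 at $\sigma'$ and then let $\zeta\to0$. This shows that $t_{n+1}$ exists, that $\tau(t_{n+1})\to Z(x)$, and that $\xi_{n+1}\to F(x)$. Also, $Z_n=\tau(t_{n+1})+O(\theta)$. Arguing along subsequences, we obtain
\begin{equation}\label{eq:map}
Z_n=Z(\xi_n)+o(1),\qquad \xi_{n+1}=F(\xi_n)+o(1),
\end{equation}
uniformly over all $n$ for which $\xi_n$ lies in a given compact subset of $(0,\ZU)$.

\smallskip
\noindent{\bf Step 4: Iteration.} We have $w(0)=o(1)$. By Lemma~\ref{le:basic}, both $-w(\ell)$ and $N(\ell)$ eventually lie between $cN(0)$ and $CN(0)$, and no wave begins in $(0,\ell]$. Step 1 with $\sigma=\ell$ gives $cN(0)\le\xi_1\le CN(0)\le Cc_*$.

Since $\nu\le1$, we have $\max F<\ZU$. Choose $x_+\in(\max F,\ZU)$, and then $c_*$ so small that $\xi_1\le x_+$. Next choose a fixed $x_->0$ so small that $x_-\le\xi_1$ and $F([x_-,x_+])\subset(x_-,x_+)$. By \eqref{eq:map} and induction, far enough along the sequence all waves exist and all $\xi_n$ lie in $[x_-,x_+]$. Now \eqref{eq:recursion} follows from \eqref{eq:F}, \eqref{eq:F2} and \eqref{eq:map}.

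Finally, $x+F(x)=(1-\nu)x+\nu Z(x)$ is strictly increasing, and $F(x)-x$ has the sign of $x_*-x$. These two facts give $|F(x)-x_*|<|x-x_*|$ for all $x\ne x_*$ in $[x_-,x_+]$. By compactness, for each $\zeta>0$, the distance $|\xi_n-x_*|$ decreases by a fixed amount whenever it is at least $\zeta$, and otherwise its next value is at most $\zeta+o(1)$. Hence $\limsup_n|\xi_n-x_*|=o(1)$, and \eqref{eq:map} completes the proof.
\end{proof}

\section{Proof omitted from Section~\ref{sec:control}}\label{app:control}

\begin{proof}[Proof of Theorem~\ref{th:control}]
The proof of Lemma~\ref{le:basic}(1) does not use the equation for $z$, so that statement remains valid. Let $s_d:=1-D\theta_d$, and define $w_d$ by $R(w_d)=1/s_d$. Under \eqref{eq:control},
\[
\dot w=\theta_d-j,\qquad \dot s=\frac{1-s}D-j=\dot w-\frac{s-s_d}D .
\]
The history is positive almost everywhere, so $y$ and $j$ are positive and continuous for $t\ge0$. Let $\varphi(u):=u-1-\log u\ge0$. We start from a Volterra-type functional of the kind used by \citet{magal2010},
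\[
V(t):=\theta_d\int_0^\infty G(a)\,\varphi\Big(\frac{j(t-a)}{\theta_d}\Big)\,da ,
\]
which is finite by hypothesis. By Jensen's inequality, for almost every $t$,
\begin{equation}\label{eq:V}
\dot V=\theta_d\,\varphi\Big(\frac j{\theta_d}\Big)-\theta_d\int_0^\infty g(a)\,\varphi\Big(\frac{j(t-a)}{\theta_d}\Big)da\le j-y+\theta_d\log\frac yj .
\end{equation}
For behavior and susceptibility, define
\[
W(w,s):=\int_{w_d}^w\Big(1-\frac1{s_dR(u)}\Big)du+\int_{s_d}^s\Big(\frac1{s_d}-\frac1u\Big)\frac{du}{R(w-s+u)} .
\]
Both terms are nonnegative, since $R$ is positive and increasing. Direct differentiation, with an integration by parts for the second formula, gives
\[
\partial_wW+\partial_sW=1-\frac1{sR(w)}=1-\frac yj,\qquad \partial_sW=\int_{s_d}^s\frac{du}{u^2R(w-s+u)} .
\]
As $s,s_d\le1$ and $R\le\RU$, we obtain
\[
\dot W\le(\theta_d-j)\Big(1-\frac yj\Big)-\frac{(s-s_d)^2}{D\RU}.
\]
Adding \eqref{eq:V} yields
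\[
\frac d{dt}(V+W)\le-\theta_d\,\varphi\Big(\frac1{sR}\Big)-\frac{(s-s_d)^2}{D\RU}.
\]
Since $V+W\ge0$, both terms on the right are integrable on $[0,\infty)$. The functions $s$ and $w$ are Lipschitz in time, so Barbalat's lemma gives first $s\to s_d$ and then $sR\to1$. Hence $w\to w_d$. The function $y$ is uniformly continuous, being the convolution of an integrable function with a bounded one. So $\dot w=\theta_d-Rsy$ is uniformly continuous as well. Another application of Barbalat's lemma gives $j\to\theta_d$, and therefore $y\to\theta_d$.
\end{proof}

\end{document}
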